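\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\runin}[1]{\vskip0.05in\noindent{\it #1.}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Sparse Inverse Covariance Estimation without Eigenvalue Conditions:\\ Greedy and Tournament Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery of the graph of a $p$-variate Gaussian Markov random field from iid samples, when degrees are at most $d$ and non-zero partial correlations are at least $\kappa$ in magnitude. We give two methods, neither of which needs a bound on any condition number. The first is a forward-backward greedy algorithm that may add two variables at a time. It learns every walk-summable model in polynomial time from $O(\kappa^{-2}\log p)$ samples, which is optimal. The best previous polynomial-time bound was $O(d\kappa^{-4}\log p)$. The second is a tournament between candidate neighborhoods, running in time $p^{O(d)}$. It learns \emph{every} model from
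\[
O\Big(\Big(\frac1{\kappa^2}+\frac{d}{\log(2+d\kappa^2)}\Big)\log p\Big)
\]
samples, where the best previous bound was $O(d\kappa^{-2}\log p)$. The costs of high degree and of weak edges therefore add rather than multiply, which answers the open question of whether the product bound is tight. For $\kappa\le1/2$ our bound is minimax optimal when $d\kappa^2=O(1)$ or $d\kappa^2\ge d^{\Omega(1)}$, and is within a factor $O(\log d)$ of optimal otherwise.
\end{abstract}

\section{Introduction}

\runin{High-dimensional graph recovery}
The zeros of the inverse covariance matrix of a Gaussian vector encode its conditional independence graph. If this graph is sparse, it can be learned from far fewer samples than there are variables. Three quantities must enter any guarantee: the dimension $p$, the degree $d$, and the smallest non-zero partial correlation $\kappa$. Most guarantees also involve eigenvalue or incoherence parameters, which can be arbitrarily bad even for a chain. We ask what is possible in terms of $(p,d,\kappa)$ alone.

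\runin{Greedy methods}
Building on \cite{Zhang11,JJR11}, Johnson, Jalali and Ravikumar \cite{JJR12} analyzed forward-backward greedy algorithms for this problem. Their theorems give exact recovery from $n=O(d\log p)$ samples under a restricted eigenvalue condition, provided that the non-zero parameters are at least of order $\sqrt{d\log p/n}$. For well-conditioned models this amounts to $O(d\kappa^{-2}\log p)$ samples. Kelner, Koehler, Meka and Moitra \cite{KKMM20} removed the eigenvalue condition for two large families. Their polynomial-time algorithms use $O(d\kappa^{-2}\log(1/\kappa)\log p)$ samples for attractive models and $O(d\kappa^{-4}\log p)$ samples for walk-summable models.

\runin{State of the art: general models}
Misra, Vuffray and Lokhov \cite{MVL20} showed that an exhaustive search learns every model from $O(d\kappa^{-2}\log p)$ samples. For fixed $d$ this matches the lower bound $\Omega(\kappa^{-2}\log p)$ of Wang, Wainwright and Ramchandran \cite{WWR10}. The question of which bound is loose for growing $d$ was raised in \cite{KKMM20}, and is listed as open in the recent work \cite{SWMM26}.

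\runin{Our approaches}
We first modify the greedy neighborhood algorithm so that a forward step may add up to $w$ variables. Theorem~\ref{thm:greedy} shows that it succeeds with $O(w^3\rho^3\kappa^{-2}\log p)$ samples whenever the inverse covariances of small marginals are within a factor $\rho$ of matrices of factor width $w$. For $w=1$ this covers the restricted eigenvalue setting of \cite{JJR12} and saves a factor $d$. For $w=2$ and $\rho=1$ it covers all walk-summable models, however ill-conditioned, at the optimal rate.

We then drop all structural assumptions. Theorem~\ref{thm:tour} gives the additive bound stated in the abstract. Its proof rests on a counting argument: a wrong neighborhood may contain $d$ false neighbors, but if it is hard to tell from the true one, then these false neighbors have a short description.

Section~\ref{sec:compare} gives lower bounds, compares our results with earlier ones, and states what remains open. Our results are theoretical, and we have not optimized constants.

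\section{Problem Setup}

\subsection{Gaussian graphical models}
Let $X\sim\mathcal N(0,\Sigma)$ be indexed by $V=\{1,\dots,p\}$, where $p\geq2$ and $\Theta=\Sigma^{-1}\succ0$. The neighborhood of node $i$ is $N(i)=\{j\ne i:\Theta_{ij}\ne0\}$. For $1\le d<p$ and $0<\kappa\le1$, let $\mathcal G(p,d,\kappa)$ be the class of models with
\[
|N(i)|\le d,\qquad |\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\qquad\text{for all } i\in V,\ j\in N(i).
\]
Given $n$ iid samples, we wish to find all neighborhoods with error probability at most $\delta\in(0,1/2]$.

A positive definite matrix is \emph{walk-summable} \cite{MJW06} if it stays positive definite when each off-diagonal entry is replaced by minus its absolute value. A model is walk-summable if $\Theta$ is. Examples include all \emph{attractive} models, in which $\Theta_{ij}\le0$ for $i\neq j$, and all models on forests.

\subsection{Neighborhood regression}
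Let $x_j\in\R^n$ hold the samples of $X_j$. We equip $\R^n$ with the inner product $\ip uv=u^Tv/n$ and its norm $\|\cdot\|$, so that the sample covariance $\Sh$ is the Gram matrix of the $x_j$. Let $\Pi_S$ be the orthogonal projection onto the span of $\{x_j:j\in S\}$. The least squares loss at node $i$ is
\[
L_i(S)=\|x_i-\Pi_Sx_i\|^2,\qquad S\subseteq V\setminus\{i\}.
\]
When $i$ is fixed, we write $L$ and $N$ for $L_i$ and $N(i)$.

Our assumptions and the outputs of our algorithms are unchanged if the variables are rescaled. \emph{In analyzing the algorithms we therefore take $\Theta_{jj}=1$ for all $j$.} Then
\begin{equation}\label{eq:reg}
x_i=\sum_{j\in N}\beta_jx_j+\xi,\qquad \beta_j=-\Theta_{ij},\quad|\beta_j|\ge\kappa\ \ (j\in N),
\end{equation}
where $\xi\sim\mathcal N(0,I_n)$ is independent of $(x_j)_{j\ne i}$. We set $\beta_j=0$ for $j\notin N$. Applying Cauchy--Schwarz to $b_j=(\Theta e_j)^T\Sigma b$ gives
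\begin{equation}\label{eq:coord}
b_j^2\le b^T\Sigma b\qquad\text{for all } b\in\R^p,\ j\in V.
\end{equation}

\subsection{Gaussian tail bounds}
We use four standard facts. In them, $G$ is an $n\times k$ matrix of independent standard Gaussians with $k\le n$.
\begin{itemize}
\item[(F1)] $\Prob[\chi^2_t\ge x]\le2^{t/2}e^{-x/4}$, by Markov's inequality for $e^{\chi_t^2/4}$.
\item[(F2)] With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt k+t$ of $\sqrt n$ \cite{DS01}.
\item[(F3)] For $k\ge2$ and $t>0$, $\Prob[\sigma_{\min}(G)\le t]\le\big(et\sqrt n/(n-k+1)\big)^{n-k+1}$. See \cite{CD05} and \cite[Proposition A.3]{HMT11}.
\item[(F4)] If a standard Gaussian vector lies in a closed set with probability at least $1/2$, then for $t>0$ its Euclidean distance from that set is at least $t$ with probability at most $e^{-t^2/2}$ \cite{Borell75}.
\end{itemize}

\section{Greedy Neighborhood Estimation}
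Algorithm~\ref{alg:greedy} decreases the penalized loss
\[
\Phi(S)=\log L(S)+\epsilon|S|.
\]
Each round adds the best set of at most $w$ variables, and then gives back part of the gain in order to delete variables.

\begin{algorithm}[ht]
\caption{Forward-backward greedy algorithm of width $w$ at node $i$}\label{alg:greedy}
\begin{algorithmic}
\STATE {\bf Input}: data $x_1,\dots,x_p$, width $w$, threshold $\epsilon$
\STATE {\bf Output}: neighborhood estimate $\widehat N(i)$
\STATE $S\leftarrow\emptyset$
\LOOP
\STATE {\it Forward step:} choose $T\subseteq V\setminus(S\cup\{i\})$ with $|T|\le w$ minimizing $L(S\cup T)$
\STATE $g\leftarrow1-L(S\cup T)/L(S)$
\STATE {\bf if} $g\le4w\epsilon$ {\bf then return} $S$
\STATE $S\leftarrow S\cup T$, and then $\phi\leftarrow\Phi(S)+g/2$
\WHILE{some $j\in S$ has $\Phi(S\setminus\{j\})\le\phi$}
\STATE {\it Backward step:} delete from $S$ an element $j$ minimizing $L(S\setminus\{j\})$
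\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A matrix has \emph{factor width} at most $w$ if it is a finite sum $\sum_ta_ta_t^T$ in which each vector $a_t$ has at most $w$ non-zero entries \cite{BCPT05}. Call $\Gamma\succ0$ \emph{$(w,\rho)$-regular} if $M\preceq\Gamma^{-1}\preceq\rho M$ for some $M$ of factor width at most $w$. Since $a_ta_t^T\preceq w\diag(a_ta_t^T)$, such a matrix satisfies
\begin{equation}\label{eq:diag}
\Gamma^{-1}\preceq w\rho\,\diag(\Gamma^{-1}).
\end{equation}
In this section the model lies in $\mathcal G(p,d,\kappa)$, and $d$ is its actual maximum degree (or $1$ for the empty graph). The algorithm does not use $d$.

\medskip
\noindent{\bf Assumption $\mathrm A(w,\rho)$:}\\
The matrix $\Sigma_{UU}$ is $(w,\rho)$-regular for every $U\subseteq V$ with $|U|\le s:=(2+8w^2\rho^2)d$.

\begin{lemma}\label{lem:examples}
(a) If $\Sigma_{UU}$ has condition number at most $\rho$ whenever $|U|\le(2+8\rho^2)d$, then $\mathrm A(1,\rho)$ holds.
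(b) If $W\preceq\Theta\preceq\rho W$ for a walk-summable $W$, then $\mathrm A(2,\rho)$ holds.
\end{lemma}

\begin{proof}
For (a), take $M=I/\lambda_{\max}(\Sigma_{UU})$.

For (b), invert the inequalities, restrict to $U$, and invert again. This gives $M\preceq(\Sigma_{UU})^{-1}\preceq\rho M$, where $M=((W^{-1})_{UU})^{-1}$ is a Schur complement of $W$. A walk-summable matrix becomes diagonally dominant after a rescaling $W\mapsto DWD$ with $D$ positive and diagonal \cite[Theorem 4.2]{RTT09}. Rescaling preserves factor width, so we may assume that $W$ is diagonally dominant. Eliminating an index $l$ produces $W'_{jk}=W_{jk}-W_{jl}W_{lk}/W_{ll}$, and
\[
W'_{jj}-\sum_{k\ne j,l}|W'_{jk}|\ \ge\ W_{jj}-\sum_{k\ne j,l}|W_{jk}|-|W_{jl}|\sum_{k\ne l}\frac{|W_{lk}|}{W_{ll}}\ \ge\ 0.
\]
Hence $M$ is diagonally dominant too. It is then a non-negative combination of the matrices $e_je_j^T$ and $(e_j\pm e_k)(e_j\pm e_k)^T$, so it has factor width at most $2$.
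\end{proof}

\begin{lemma}\label{lem:pop}
Under $\mathrm A(w,\rho)$ we have $\Sigma_{UU}\succeq I/(w\rho)$ whenever $|U|\le s$, and $d\kappa^2\le w\rho$.
\end{lemma}

\begin{proof}
The matrix $P=(\Sigma_{UU})^{-1}$ is a Schur complement of $\Theta$, so $P_{jj}\le1$. By \eqref{eq:diag}, $P\preceq w\rho I$. If $U=N(i)\cup\{i\}$, then row $i$ of $P$ agrees with row $i$ of $\Theta$, because the latter vanishes outside $U$. Hence $1+|N(i)|\kappa^2\le(P^2)_{ii}\le w\rho P_{ii}=w\rho$. For the empty graph, $d\kappa^2\le1\le w\rho$.
\end{proof}

For the rest of this section we assume $\mathrm A(w,\rho)$ and
\begin{equation}\label{eq:eps}
K\,w\rho\,\frac{\log(p/\delta)}n\ \le\ \epsilon\ \le\ \frac{\kappa^2}{20w^2\rho^2},
\end{equation}
where $K$ is a sufficiently large absolute constant. Put
\[
\bar\rho=9\rho/8,\qquad\Lambda=w\bar\rho,\qquad\lambda=\epsilon/(20\Lambda).
\]
As in analyses of best subset selection \cite{Wainwright09,KKMM20}, we bound the noise at a set $S$ in proportion to the size of the symmetric difference $S\triangle N$.

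\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(E1)] $0.95\,b^T\Sigma b\le b^T\Sh b\le1.05\,b^T\Sigma b$ for all $b$ with at most $s+1$ non-zero entries.
\item[(E2)] $\|(\Pi_{S\cup N}-\Pi_{S\cap N})\xi\|^2\le\lambda|S\triangle N|$ for all nodes $i$ and all $S\subseteq V\setminus\{i\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pop} and \eqref{eq:eps} give $s\le10w^3\rho^3/\kappa^2\le w\rho/(2\epsilon)$, so $n\ge2Ks\log(p/\delta)$. Apply (F2) to the whitened data on each of the at most $p^{s+1}$ supports. This gives (E1) with probability at least $1-\delta/2$.

For (E2), fix $i$ and condition on $(x_j)_{j\ne i}$. At most $p^t$ sets have $|S\triangle N|=t$, and for each of them the projection has rank at most $t$. By (F1), the total failure probability is at most $p\sum_{t\ge1}(\sqrt2\,p\,e^{-n\lambda/4})^t$. This is at most $\delta/2$ because $n\lambda\ge(K/23)\log(p/\delta)$.
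\end{proof}

The rest of the argument is deterministic and assumes (E1) and (E2). By (E1), $\Sh_{UU}$ is $(w,\bar\rho)$-regular whenever $|U|\le s$. By (E1) and \eqref{eq:coord},
\begin{equation}\label{eq:Lbounds}
L(S)\ge0.95\quad\text{if }|S|\le s,\qquad L(N)\le\|\xi\|^2\le1.05.
\end{equation}
To a set $S\subseteq V\setminus\{i\}$ we attach
\[
U=S\cup N,\quad k=|N\setminus S|,\quad m=|S\setminus N|,\quad A=L(S)-L(U),\quad B=L(N)-L(U).
\]
Applying (E2) to $U$ gives $B=\|(\Pi_U-\Pi_N)\xi\|^2\le\lambda m$. The best forward gain and the least backward cost are
\[
\gamma(S)=\max_{|T|\le w}\big[L(S)-L(S\cup T)\big],\qquad c(S)=\min_{j\in S}\big[L(S\setminus\{j\})-L(S)\big].
\]
For $w=1$, the next lemma is essentially the submodularity ratio bound of Das and Kempe \cite{DK11}. For $w=2$, its trace computation is the one behind Foster's theorem on effective resistances.

\begin{lemma}[Forward step]\label{lem:fwd}
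If $|U|\le s$, then $A\le\bar\rho\,k\,\gamma(S)$.
\end{lemma}

\begin{proof}
Let $J=N\setminus S$, which we may assume is non-empty. Let $P=(\Sh_{UU})^{-1}$ and choose $M$ of factor width at most $w$ with $M\preceq P\preceq\bar\rho M$. Restricting the factors of $M$ to $J$, write $M_{JJ}=\sum_ta_ta_t^T$ with $|\supp a_t|\le w$.

The vectors $\tilde x_j=(I-\Pi_S)x_j$, $j\in J$, form a basis of the range of $\Pi_U-\Pi_S$. Their Gram matrix is $\Gamma=(P_{JJ})^{-1}$. With $h_j=\ip{x_i}{\tilde x_j}$, it follows that $A=h^TP_{JJ}h$. The vector $\sum_ja_{t,j}\tilde x_j$ lies in the range of $\Pi_{S\cup\supp a_t}-\Pi_S$, so Cauchy--Schwarz gives $(a_t^Th)^2\le\gamma(S)\,a_t^T\Gamma a_t$. Therefore
\[
A\le\bar\rho\sum_t(a_t^Th)^2\le\bar\rho\,\gamma(S)\tr(M_{JJ}\Gamma)\le\bar\rho\,\gamma(S)\tr(P_{JJ}\Gamma)=\bar\rho\,k\,\gamma(S).\qedhere
\]
\end{proof}

\begin{lemma}[Backward step]\label{lem:bwd}
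If $|U|\le s$ and $m\ge1$, then $(m-\Lambda k)\,c(S)\le2\Lambda(A+B)$.
\end{lemma}

\begin{proof}
The dual basis of $(x_j)_{j\in U}$ in their span has Gram matrix $(\Sh_{UU})^{-1}$. Normalize it to unit vectors $u_j$. Then $u_j\perp x_l$ for $l\in U\setminus\{j\}$. By \eqref{eq:diag}, the Gram matrix of the $u_j$ is at most $\Lambda I$, so
\begin{equation}\label{eq:bessel}
\sum_{j\in U}\ip z{u_j}^2\le\Lambda\|z\|^2\qquad\text{for all } z\in\R^n.
\end{equation}
Let $j\in S\setminus N$. The vector $\Pi_Su_j$ is orthogonal to $x_l$ for all $l\in S\setminus\{j\}$. It therefore lies in the one-dimensional range of $\Pi_S-\Pi_{S\setminus\{j\}}$. Since also $\Pi_Nu_j=0$,
\[
c(S)\|\Pi_Su_j\|^2\le\big[L(S\setminus\{j\})-L(S)\big]\|\Pi_Su_j\|^2=\ip{x_i}{\Pi_Su_j}^2=\ip{(\Pi_S-\Pi_N)x_i}{u_j}^2.
\]
Now sum over $j\in S\setminus N$. We have $\|(\Pi_S-\Pi_N)x_i\|\le\sqrt A+\sqrt B$, so by \eqref{eq:bessel} the right sides sum to at most $2\Lambda(A+B)$. For the left sides, apply \eqref{eq:bessel} to an orthonormal basis of the $k$-dimensional range of $\Pi_U-\Pi_S$. This gives
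\[
\sum_{j\in S\setminus N}\|\Pi_Su_j\|^2=m-\sum_{j\in S\setminus N}\|(\Pi_U-\Pi_S)u_j\|^2\ge m-\Lambda k.\qedhere
\]
\end{proof}

\begin{lemma}[Size and progress]\label{lem:size}
Let $q=(1+5\Lambda^2)d$. Every completed round ends at a set $S$ with $|S|\le q$ and $|S\cup N|\le s$. If this set is non-empty, then $c(S)>\epsilon L(S)$. The algorithm stops after $O(\epsilon^{-1}\log(2\rho d))$ rounds.
\end{lemma}

\begin{proof}
We use induction on the rounds. Consider a round that starts at $S_0$ with $|S_0|\le q$ and has gain $g>4w\epsilon$. Since $q+w+d\le s$, Lemmas~\ref{lem:fwd} and~\ref{lem:bwd} apply to all sets in this round. Every set $S$ visited after the forward step satisfies
\begin{equation}\label{eq:decrease}
\Phi(S)\le\phi\le\Phi(S_0)+\log(1-g)+w\epsilon+g/2<\Phi(S_0)-w\epsilon.
\end{equation}

Suppose that such a set has $|S|>q$. Then $|S|>|S_0|$, so \eqref{eq:decrease} gives $L(S)\le L(S_0)$. By Lemma~\ref{lem:fwd} at $S_0$,
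\[
1-\frac{L(N)}{L(S)}\le1-\frac{L(S_0\cup N)}{L(S_0)}\le\bar\rho\,d\,g.
\]
At $S$ we have $m>5\Lambda^2d$, and hence $m-\Lambda k\ge4m/5\ge4\Lambda^2d$. We also have $A+B=L(S)-L(N)+2B$ and $B\le\lambda m$. Lemma~\ref{lem:bwd} and \eqref{eq:Lbounds} now give
\[
\frac{c(S)}{L(S)}\le\frac{2\Lambda\bar\rho\,d\,g}{4\Lambda^2d}+\frac{4\Lambda\lambda m}{0.95\cdot4m/5}\le\frac g{2w}+\epsilon.
\]
So while $|S|>q$, the cheapest deletion raises $\Phi$ by at most $g/(2w)$. At most $w$ deletions are needed to bring the size down to at most $q$, and the allowance $g/2$ pays for all of them. The round therefore ends with $|S|\le q$.

At the end of the round, $\Phi(S\setminus\{j\})>\phi\ge\Phi(S)$ for all $j\in S$. Thus $L(S\setminus\{j\})>e^\epsilon L(S)$, which gives $c(S)>\epsilon L(S)$.

To count rounds, let $L_*=\min_{|T|\le w}L(T)$. Let $\Gamma$ be the principal submatrix of $\Sh$ on $N\cup\{i\}$, and let $M=\sum_ta_ta_t^T$ witness that $\Gamma$ is $(w,\bar\rho)$-regular. Then $a_{t,i}^2L_*\le a_t^T\Gamma a_t$ for every $t$, so
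\[
\frac{L_*}{L(N)}=L_*(\Gamma^{-1})_{ii}\le\bar\rho L_*M_{ii}\le\bar\rho\tr(M\Gamma)\le\bar\rho(d+1).
\]
Hence $\Phi\le\log(3\rho d)+1$ after the first round. Each later round lowers $\Phi$ by more than $w\epsilon$, and $\Phi\ge\log0.95$ throughout.
\end{proof}

\begin{theorem}[Greedy Sparsistency]\label{thm:greedy}
There is an absolute constant $K$ with the following property. Suppose that a model in $\mathcal G(p,d,\kappa)$ satisfies $\mathrm A(w,\rho)$. Run Algorithm~\ref{alg:greedy} at every node with a threshold satisfying \eqref{eq:eps}. Such a threshold exists as soon as
\[
n\ge20K\,w^3\rho^3\,\kappa^{-2}\log(p/\delta).
\]
Then, with probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item[(a)] {\bf No False Exclusions:} $N(i)\subseteq\widehat N(i)$ for all $i$.
\item[(b)] {\bf No False Inclusions:} $\widehat N(i)\subseteq N(i)$ for all $i$.
\item[(c)] {\bf Running Time:} the total number of arithmetic operations is $p^{w+1}\mathrm{poly}(n)$.
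\end{itemize}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:event}. A forward step solves at most $p^w$ least squares problems, a backward step solves at most $p$, and there are no more deletions than insertions. Since $d$, $w$, $\rho$ and $1/\epsilon$ are at most $n$, part (c) follows from Lemma~\ref{lem:size}.

Let $S$ be the output at node $i$. The stopping rule and Lemma~\ref{lem:fwd} give
\begin{equation}\label{eq:A}
A\le4\Lambda k\epsilon L(S).
\end{equation}
By Lemma~\ref{lem:pop} and \eqref{eq:eps}, $4\Lambda d\epsilon\le1/4$. Hence $L(S)=L(U)+A\le1.05+L(S)/4$, so $L(S)\le1.4$.

We first bound the false inclusions in terms of the false exclusions:
\begin{equation}\label{eq:mk}
m\le11\Lambda^2k.
\end{equation}
This is clear if $m\le\Lambda k$. Otherwise $S$ is non-empty, and Lemmas~\ref{lem:bwd} and~\ref{lem:size} give
\[
(m-\Lambda k)\,\epsilon L(S)\le2\Lambda(A+B)\le8\Lambda^2k\epsilon L(S)+\epsilon m/10.
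\]
Since $L(S)\ge0.95$, we get $m\le9\Lambda^2k+m/9$, which implies \eqref{eq:mk}.

Next consider
\[
z=(I-\Pi_S)\sum_{j\in N}\beta_jx_j=(\Pi_U-\Pi_S)(x_i-\xi).
\]
The first expression is a combination of $(x_j)_{j\in U}$ whose coefficient at each $j\in N\setminus S$ is $\beta_j$. By (E1) and Lemma~\ref{lem:pop}, $\|z\|^2\ge0.95k\kappa^2/(w\rho)\ge k\kappa^2/\Lambda$. The second expression, together with (E2), \eqref{eq:A} and \eqref{eq:mk}, gives
\[
\|z\|^2\le2A+2\lambda(k+m)\le11.2\,\Lambda k\epsilon+24\Lambda^2k\lambda\le13\Lambda k\epsilon.
\]
If $k\ge1$, then $\kappa^2\le13\Lambda^2\epsilon<17w^2\rho^2\epsilon$, contradicting \eqref{eq:eps}. So $k=0$, and then $m=0$ by \eqref{eq:mk}.
\end{proof}

Lemma~\ref{lem:examples}(b) with $W=\Theta$ yields the following special case.

\begin{corollary}\label{cor:ws}
With $w=2$ and $\epsilon=\kappa^2/80$, Algorithm~\ref{alg:greedy} learns every walk-summable model in $\mathcal G(p,d,\kappa)$ with probability at least $1-\delta$, using $n=O(\kappa^{-2}\log(p/\delta))$ samples and $p^3\mathrm{poly}(n)$ operations.
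\end{corollary}

\section{Tournament Neighborhood Estimation}
We now assume only that the model lies in $\mathcal G(p,d,\kappa)$, with $d$ and $\kappa$ known. The proof above used that missing $k$ neighbors costs about $k\kappa^2$ in loss. In a general model, missing all $d$ neighbors may cost only about $\kappa^2$, while a union bound over all neighborhoods pays $d\log p$. We avoid paying this price at the scale $\kappa^2$ by requiring each candidate to have large coefficients on all of its members.

Define
\[
\alpha=10^{-3}(2+d\kappa^2)^{-1/6},\qquad\widehat\sigma_j^2=\min_{|S|\le d}L_j(S).
\]
Fix a node $i$ and set $\tau_j=(\kappa\sqrt\alpha/6)\,\widehat\sigma_i/\widehat\sigma_j$. We identify $\R^U$ with the vectors supported on $U$ and write $\|b\|_{\Sh}=(b^T\Sh b)^{1/2}$. Let $\widehat\beta^U\in\R^U$ be the least squares coefficients of $x_i$ on $(x_j)_{j\in U}$. For $S\subseteq U\subseteq V\setminus\{i\}$, put
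\begin{align*}
\B(S,U)&=\{b\in\R^U:\ |b_j|\ge2\tau_j\text{ for }j\in S,\ \ |b_j|\le\tau_j\text{ for }j\in U\setminus S\},\\
D(S,U)&=\min_{b\in\B(S,U)}\|b-\widehat\beta^U\|_{\Sh}.
\end{align*}
Computing $D(S,U)$ takes one convex quadratic program for each sign pattern on $S$.

\begin{algorithm}[ht]
\caption{Neighborhood tournament at node $i$}\label{alg:tour}
\begin{algorithmic}
\STATE {\bf Input}: data $x_1,\dots,x_p$, degree bound $d$, edge strength $\kappa$
\STATE {\bf Output}: neighborhood estimate $\widehat N(i)$
\FORALL{distinct $S,S'\subseteq V\setminus\{i\}$ of size at most $d$}
\STATE declare that $S$ \emph{beats} $S'$ if $D(S,S\cup S')<D(S',S\cup S')$
\ENDFOR
\STATE {\bf return} the set that beats all others, or $\emptyset$ if there is none
\end{algorithmic}
\end{algorithm}

Estimation by pairwise tests goes back to Le Cam and Birg\'e \cite{Birge83}. The closest procedure to ours is KL-BSS of Gao, Tai and Aragam \cite{GTA23}, a tournament between supports that also penalizes small coefficients. Its guarantee depends on an eigenvalue-like functional of the design. We avoid any such dependence by allowing slack in each coordinate and by using the next lemma. The proof of the lemma is a Maurey-type sparse approximation, familiar from covering bounds for linear classes \cite{Zhang02}, with the columns of $\Theta$ as the dictionary.

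\begin{lemma}[Close competitors are few]\label{lem:count}
Fix $N\subseteq V$ and $\tau>0$. For non-empty $T\subseteq V\setminus N$, let
\[
H(T)=\min\{b^T\Sigma b:\ b\in\R^{N\cup T},\ |b_j|\ge\tau\text{ for all }j\in T\}.
\]
Then $H(T)\ge\tau^2$. For every integer $\ell\ge1$, at most $(2p+1)^\ell$ sets $T$ have $H(T)\le\ell\tau^2/4$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:coord}. For the second, let $b$ attain $H(T)\le\ell\tau^2/4$, and start from $z=0$. As long as some $j\in V$ has $|b_j-z_j|\ge\tau/2$, update
\[
z\leftarrow z+\frac\tau2\,\mathrm{sign}(b_j-z_j)\,\Theta e_j.
\]
Since $\Sigma\Theta=I$ and $\Theta_{jj}=1$, this update changes the non-negative quantity $(b-z)^T\Sigma(b-z)$ by
\[
-\tau|b_j-z_j|+\tau^2/4\le-\tau^2/4.
\]
The process therefore stops after at most $\ell$ updates, with $\|b-z\|_\infty<\tau/2$. At that point
\[
T=\{j\notin N:\ |z_j|>\tau/2\}.
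\]
Thus $T$ is determined by a sequence of at most $\ell$ signed indices, and there are at most $(2p+1)^\ell$ such sequences.
\end{proof}

For the rest of this section we assume that, for a sufficiently large absolute constant $K$,
\begin{equation}\label{eq:n}
n\ge K\Big(\frac1{\kappa^2}+\frac d{\log(2+d\kappa^2)}\Big)\log(p/\delta).
\end{equation}
Put $\tau=\kappa\alpha/12$. Given any absolute constant $K'$, we can choose $K$ so that \eqref{eq:n} implies
\begin{equation}\label{eq:three}
n\ge4d,\qquad n\log(1/\alpha)\ge K'd\log(p/\delta),\qquad n\alpha\tau^2\ge K'\log(p/\delta).
\end{equation}
The first inequality uses $\log(2+d\kappa^2)\le2\log p$. The second uses $\log(1/\alpha)\ge\frac16\log(2+d\kappa^2)$. For the third, $1/(\alpha\tau^2)$ is a constant multiple of $\kappa^{-2}\sqrt{2+d\kappa^2}$, and $\sqrt{2+u}\le3+u/\log(2+u)$ for $u\ge0$.

\begin{lemma}\label{lem:scale}
With probability at least $1-\delta/2$,
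\begin{equation}\label{eq:lower}
b^T\Sh b\ge\alpha\,b^T\Sigma b\qquad\text{for all $b$ with at most $2d$ non-zero entries},
\end{equation}
and at every node $i$ we have $\tau\le\tau_j\le\kappa/3$ for all $j\neq i$.
\end{lemma}

\begin{proof}
Apply (F3) with $t=\sqrt{\alpha n}$ to the whitened data on a support of size $\min(2d,p)$. Since $n\ge4d$ and $\alpha\le(2e)^{-4}$, the failure probability is at most $(2e\sqrt\alpha)^{n/2}\le\alpha^{n/8}$. There are at most $p^{2d}$ supports, so by \eqref{eq:three} the bound \eqref{eq:lower} fails with probability at most $\delta/4$.

By \eqref{eq:lower} and \eqref{eq:coord}, $\widehat\sigma_j^2\ge\alpha$ for all $j$. By (F1), the noise in \eqref{eq:reg} satisfies $\|\xi\|^2\le4$ at all nodes, except with probability at most $pe^{-n/2}\le\delta/4$. On that event $\widehat\sigma_j^2\le L_j(N(j))\le4$. Hence $\widehat\sigma_i/\widehat\sigma_j\in[\sqrt\alpha/2,\,2/\sqrt\alpha]$, which gives the bounds on $\tau_j$.
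\end{proof}

Write $Q_U=[-\tau,\tau]^U$. For non-empty $T\subseteq V\setminus(N\cup\{i\})$ with $|T|\le d$, let
\[
R(T)=\min\{\|b\|_{\Sh}:\ b\in\R^{N\cup T},\ |b_j|\ge\tau\text{ for all }j\in T\}.
\]
These definitions use the deterministic number $\tau$ and not the $\tau_j$. In particular, they do not depend on $\xi$.

\begin{lemma}\label{lem:cube}
The probability that \eqref{eq:lower} holds while one of the following fails at some node is at most $\delta/2$.
\begin{itemize}
\item[(i)] $\widehat\beta^N\in\beta+Q_N$.
\item[(ii)] For every $T$ as above, with $U=N\cup T$, the $\|\cdot\|_{\Sh}$-distance from $\widehat\beta^U$ to $\beta+Q_U$ is less than $R(T)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i$. Condition on values of $(x_j)_{j\ne i}$ for which \eqref{eq:lower} holds for vectors supported on $V\setminus\{i\}$. The noise $\xi$ is still standard Gaussian. So for $U\supseteq N$ with $|U|\le2d$,
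\[
\widehat\beta^U-\beta\sim\mathcal N\big(0,(\Sh_{UU})^{-1}/n\big).
\]
By \eqref{eq:lower} and \eqref{eq:coord}, $((\Sh_{UU})^{-1})_{jj}=\max_{0\ne b\in\R^U}b_j^2/(b^T\Sh b)\le1/\alpha$. With \eqref{eq:three} this gives
\[
\Prob[\widehat\beta^U\notin\beta+Q_U]\le2p\,e^{-n\alpha\tau^2/2}\le\delta/(4p).
\]
The case $U=N$ deals with (i).

For $U=N\cup T$ we use only that this probability is at most $1/2$. Apply (F4) to the standard Gaussian vector $\sqrt n\,(\Sh_{UU})^{1/2}(\widehat\beta^U-\beta)$. Then (ii) fails for $T$ with probability at most
\[
e^{-nR(T)^2/8}\le e^{-n\alpha H(T)/8}.
\]
Group the sets $T$ by $\ell=\lceil4H(T)/\tau^2\rceil$. Since $\ell\ge4$, we have $H(T)\ge\ell\tau^2/8$. By Lemma~\ref{lem:count} and \eqref{eq:three}, the total failure probability in (ii) is at most
\[
\sum_{\ell\ge4}\Big((2p+1)\,e^{-n\alpha\tau^2/64}\Big)^\ell\le\delta/(4p).
\]
A union bound over the nodes completes the proof.
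\end{proof}

\begin{theorem}[Tournament Sparsistency]\label{thm:tour}
There is an absolute constant $K$ with the following property. For any model in $\mathcal G(p,d,\kappa)$, run Algorithm~\ref{alg:tour} at every node with
\[
n\ge K\Big(\frac1{\kappa^2}+\frac d{\log(2+d\kappa^2)}\Big)\log(p/\delta)
\]
samples. Then, with probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(a)] {\bf No False Exclusions:} $N(i)\subseteq\widehat N(i)$ for all $i$.
\item[(b)] {\bf No False Inclusions:} $\widehat N(i)\subseteq N(i)$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:scale} and statements (i) and (ii) of Lemma~\ref{lem:cube} all hold. Fix $i$ and a candidate $S'\ne N$. It suffices to show that $N$ beats $S'$. Let $U=N\cup S'$ and $T=S'\setminus N$.

A vector $b\in\beta+Q_U$ has $|b_j|\ge\kappa-\tau\ge2\kappa/3\ge2\tau_j$ on $N$, and $|b_j|\le\tau\le\tau_j$ on $T$. Hence
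\[
\beta+Q_U\subseteq\B(N,U).
\]

Suppose first that $T=\emptyset$. Then $U=N$, and (i) gives $\widehat\beta^N\in\B(N,N)$. The set $\B(S',N)$ is closed and disjoint from $\B(N,N)$. So $D(N,N)=0<D(S',N)$.

Now suppose that $T\ne\emptyset$. By (ii), $D(N,U)<R(T)/2$. Any $b\in\B(N,U)$ and $b'\in\B(S',U)$ satisfy $|b'_j-b_j|\ge\tau_j\ge\tau$ for all $j\in T$, so $\|b'-b\|_{\Sh}\ge R(T)$. The triangle inequality gives $D(N,U)+D(S',U)\ge R(T)$. Therefore $D(S',U)>R(T)/2>D(N,U)$.
\end{proof}

\section{Comparisons to Related Methods}\label{sec:compare}

\subsection{Sample Complexity}
The table lists sufficient sample sizes, up to absolute constants, at a fixed error probability.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Models & Time & Previous bound & This paper\\
\hline
attractive & polynomial & $d\kappa^{-2}\log(1/\kappa)\log p$ \cite{KKMM20} & $\kappa^{-2}\log p$\\
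walk-summable & polynomial & $d\kappa^{-4}\log p$ \cite{KKMM20} & $\kappa^{-2}\log p$\\
all & $p^{O(d)}$ & $d\kappa^{-2}\log p$ \cite{MVL20,KKMM20} & $\big(\kappa^{-2}+\frac d{\log(2+d\kappa^2)}\big)\log p$\\
\hline
\end{tabular}
\end{center}

For attractive models, the rate $\kappa^{-2}\log p$ was attained in \cite{KKMM20} by an exhaustive search in time $O(p^{d+1})$. In the last row, our gain is of order $\min\{d,\ \kappa^{-2}\log(2+d\kappa^2)\}$, which tends to infinity with $d$ uniformly in $\kappa$.

To assess optimality we record a lower bound. The first two ensembles in its proof are due to Wang, Wainwright and Ramchandran \cite{WWR10}. The third covers the case of large $d$.

\begin{lemma}\label{lem:lb}
Let $p\ge4$ and $\kappa\le1/2$. Any estimator that recovers the graph with probability at least $3/4$ throughout $\mathcal G(p,d,\kappa)$ needs
\[
n\ge c_0\Big(\frac1{\kappa^2}+\frac d{\log(d+1)}\Big)\log p,
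\]
where $c_0>0$ is an absolute constant. The bound $n\ge c_0\kappa^{-2}\log p$ holds already for the attractive models in this class.
\end{lemma}

\begin{proof}
Suppose that $F\ge6$ models with distinct graphs each have Kullback--Leibler divergence at most $\Delta$ relative to $\mathcal N(0,I)$. Then Fano's inequality gives $n\Delta\ge\frac34\log F-\log2\ge\frac13\log F$.

The $\binom p2$ attractive models $\Theta=I-\kappa(e_je_k^T+e_ke_j^T)$ have $\Delta\le\kappa^2/(1-\kappa^2)$. This gives the first term.

For the second term, suppose first that $p\ge(d+1)^2$. Take $\Theta=I+\mathbf 1_T\mathbf 1_T^T$ with $|T|=d+1$. The non-zero partial correlations have magnitude $1/2$. We have $\Delta\le\frac12\log(d+2)$ and $\log F\ge\frac{d+1}2\log p$, as required.

If $p<(d+1)^2$, it suffices to show that $n\ge d$. Here $d\ge2$. Let $T=\{3,\dots,d+1\}$, $t\ge1$, $\theta\in[1,2]^T$ and $b\in\{0,1\}$. Let $X_2,\dots,X_p$ be independent centered Gaussians, with variance $t^2$ on $T$ and variance $1$ elsewhere. Put $X_1=bX_2+\theta^TX_T+Z$ for an independent standard Gaussian $Z$. On the first $d+1$ coordinates,
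\[
\Theta=uu^T+\diag(0,1,t^{-2},\dots,t^{-2}),\qquad u=(1,-b,-\theta).
\]
Each non-zero $u_j$ has $u_j^2\ge\Theta_{jj}/2$, so the model lies in $\mathcal G(p,d,1/2)$. The edge $\{1,2\}$ is present exactly when $b=1$.

Draw $\theta$ uniformly and suppose that $n\le d-1$. We have $x_1/t=G\theta+(bx_2+z)/t$, where $z$ holds the samples of $Z$ and $G$ is the standard Gaussian matrix with columns $x_j/t$, $j\in T$. Almost surely $G$ has rank $n$, so given $(G,x_2,z)$ the vector $G\theta$ has a density on $\R^n$. Changing $b$ translates the conditional law of $x_1/t$ by $x_2/t$. By continuity of translation in $L^1$ and dominated convergence, the total variation distance between the laws of the data for $b=0$ and $b=1$ tends to zero as $t\to\infty$. Success with probability $3/4$ is therefore impossible.
\end{proof}

In the range of Lemma~\ref{lem:lb}, Corollary~\ref{cor:ws} is thus minimax optimal. Theorem~\ref{thm:tour} determines the minimax sample size $n^*$ of the whole class $\mathcal G(p,d,\kappa)$ in two regimes. For any fixed $C,\eta>0$,
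\[
n^*\asymp\frac{\log p}{\kappa^2}\quad\text{if }d\kappa^2\le C,\qquad\qquad n^*\asymp\frac{d\log p}{\log(d+1)}\quad\text{if }d\kappa^2\ge d^{\eta}.
\]
Between these regimes our upper and lower bounds differ by a factor $O(\log d)$, and we have not closed this gap. Whether all of $\mathcal G(p,d,\kappa)$ can be learned in polynomial time from comparably few samples also remains open.

\subsection{Minimum Non-Zero Values}
With the eigenvalue bounds held fixed, both theorems of \cite{JJR12} require non-zero parameters at least of order $\sqrt{d\log p/n}$. When $n$ is of order $d\log p$, this is a constant. Theorem~\ref{thm:greedy} requires only $\kappa\gtrsim\sqrt{\log p/n}$ for fixed $w$ and $\rho$. If $\epsilon$ is set to the left end of \eqref{eq:eps}, the algorithm needs to know neither $d$ nor $\kappa$.

For well-conditioned designs, this signal level was already known to be attainable by greedy and by non-convex regression \cite{Zhang11,LW17}. What is new is that good conditioning is not needed. By Theorem~\ref{thm:tour}, once $n\gtrsim d\log p$, the same signal level suffices for every model. In particular, $O(d\log p)$ samples recover any graph of degree $d$ whose non-zero partial correlations are at least of order $1/\sqrt d$ in magnitude. The bound of \cite{MVL20} asks for $d^2\log p$ samples in this case.

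\subsection{Parameter Restrictions}
We read the restricted eigenvalue condition of \cite{JJR12} in the usual sense: the eigenvalues of the principal submatrices of $\Sigma$ lie in $[C_{\min},\rho C_{\min}]$, up to an order that is at least $(2+8\rho^2)d$. By Lemma~\ref{lem:examples}(a), this implies $\mathrm A(1,\rho)$. Three examples show what width two adds.

\subsubsection{Star Graphs}
Consider disjoint stars with $d$ leaves each, unit diagonal, and edge entries $\Theta_{ij}=-(1-t)/\sqrt d$, where $0<t\le1/2$. The covariance of each star has condition number $(2-t)/t$. Corollary~\ref{cor:ws} needs $O(d\log p)$ samples uniformly in $t$. The greedy bound of \cite{KKMM20} for attractive models gives $O(d^2\log d\,\log p)$.

\subsubsection{Chain Graphs}
Let $\Sigma_{jk}=t^{|j-k|}$ with $0<|t|<1$. The restricted condition number is at least $(1+|t|)/(1-|t|)$, so the bounds of \cite{JJR12} diverge as $|t|\to1$. The model is walk-summable with $\kappa\ge|t|/2$. Corollary~\ref{cor:ws} therefore needs only $O(t^{-2}\log p)$ samples over the whole range.

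\subsubsection{Triangle Graph}
Following an example in \cite{MVL20}, take unit diagonal, $\Theta_{12}=\Theta_{13}=\kappa$ and $\Theta_{23}=1-4\kappa^2$, with $\kappa$ small. This model is walk-summable. Conditioning on $X_2$ alone or on $X_3$ alone reduces the variance of $X_1$ by a fraction of order $\kappa^4$. Conditioning on both reduces it by a fraction of order $\kappa^2$. A forward step that adds one variable sees only the smaller gain, which is why Corollary~\ref{cor:ws} uses pairs.

\end{document}
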